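# On the Tail Capacity of Deep Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite neural network driven by Gaussian or log-concave latent variables has light tails, so it cannot be a universal generator. We ask whether some other latent distribution can make it one. We construct a single distribution on $\mathbb R^3$ with which ReLU networks with one hidden layer reproduce every target, in every dimension, that has a finite moment of some positive order. The error is relative, and it is at most $\eta$ simultaneously over all tail events, however rare. With two hidden layers, the three latent variables can be independent and identically distributed. The result is sharp in three ways. First, the moment condition cannot be weakened, for any latent distribution and any standard architecture, Lipschitz or not. Second, the number of parameters, of order $\eta^{-p}\log(1/\eta)$ in output dimension $p$, is optimal over all such models. Third, two latent variables never suffice for ReLU networks. For regular heavy-tailed densities, we also obtain relative error $\eta$ on every Borel set.

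**Keywords:** generative models, heavy tails, latent distribution, relative error, universal approximation, Vapnik–Chervonenkis density

## 1. Introduction

Many uses of simulation concern outcomes that seldom occur, such as large financial losses, floods and anomalies. A sampler is useful for these purposes only if it gets small probabilities right in relative terms. Deep generative models sample by drawing a latent variable $z$ from a fixed distribution $P$ and returning $f(z)$, where $f$ is a neural network. The usual approximation theorems for these models control absolute errors, which say little about rare events.

Tam and Dunson (2025) showed that this gap is real. A finite network is Lipschitz, so $f(z)$ has light tails when $z$ is Gaussian, log-concave, or uniform on a positively curved manifold. They proposed two ways forward: better latent distributions, and maps that are not Lipschitz.

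A heavier latent tail is not enough by itself. A multivariate $t$ latent variable, for instance, passes its own tail index to every unbounded ReLU generator (Proposition 1). There also appears to be a more basic obstacle. A target can behave differently at each of infinitely many scales, while a finite ReLU network has finitely many parameters and is eventually affine along every ray. One might therefore expect that the latent distribution must be matched to the tail of each target.

We show that it need not be. One fixed distribution on $\mathbb R^3$ serves every target with a finite moment of some order, with no assumption of regular variation, smoothness or dependence structure (Theorem 1). For regular heavy-tailed densities, a related latent distribution gives uniform relative error on all events (Theorem 2).

We then show that no model does better. Universality fails under every tail bound weaker than a power law, even for non-Lipschitz architectures and diffusion samplers (Theorem 3). Our parameter count is optimal over the same models (Theorem 4), and three is the smallest possible latent dimension for ReLU networks (Theorem 5). In this sense the first remedy of Tam and Dunson already achieves all that the two can achieve together.

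### 1.1 Related work

Tail restrictions on Lipschitz generators appear in Jaini et al. (2020), Huster et al. (2021) and Tam and Dunson (2025). Tam et al. (2026) give lower bounds on Jacobians without a global Lipschitz assumption. Existing remedies adapt a parametric tail to the target, through the latent distribution or an output transformation (Jaini et al., 2020; Huster et al., 2021; Allouche et al., 2022; Hickling and Prangle, 2025). The closest result to Theorem 2 that we know is due to Gupta and Deo (2026). They combine an explicit radial tail with a learned angular law, and obtain vanishing relative error far in the tail of a regularly varying target. Lu and Lu (2020) and Yang et al. (2022) prove universality in Wasserstein and related distances. Our treatment of the centre of the distribution follows the latter paper.

Several ingredients of our proofs are borrowed. Storing information in the digits of a weight is the bit-extraction idea of Bartlett et al. (1998). Maiorov and Pinkus (1999) place a countable library of functions inside a special activation, whereas we place a library inside the latent distribution. Our library must have total probability one, and we meet that constraint with weights in the style of universal codes (Elias, 1975). The lower bounds combine the sampling argument of Dudley (1978) with a pattern-counting theorem from o-minimal geometry.

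## 2. Preliminaries

### 2.1 Deep neural networks

Write $\sigma(x)=\max(x,0)$, and let $\|\cdot\|$ be the Euclidean norm. A *ReLU network* $f:\mathbb R^d\to\mathbb R^p$ is a finite composition of affine maps and coordinatewise applications of $\sigma$. With one hidden layer of width $W$, it has $(d+p+1)W+p$ parameters. Two of our lower bounds apply to a much larger class.

**Definition 1 (Architectures and models).** An *architecture with $N$ parameters* is a map $F:\mathbb R^N\times\mathbb R^d\to\mathbb R^p$ for which $F(w,z)$ is computed from $w$, $z$ and rational constants by a fixed finite sequence of operations. The operations allowed are arithmetic, comparisons, $\exp$, $\log$ and the Gaussian distribution function. A comparison returns $0$ or $1$, and an undefined operation returns $0$. A *model* is an architecture together with an arbitrary distribution for $z$.

There are countably many architectures. They include networks of any depth with ReLU, logistic, tanh or GELU activations, attention and normalization layers, and exponential or power output layers. They also include diffusion samplers built from such networks, once all the injected noise is collected into $z$, as in Tam and Dunson (2025).

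### 2.2 Deep generative modeling with relative error

A *tail event* is a Borel set $A\subset\mathbb R^p\setminus\{0\}$ such that $x\in A$ implies $2x\in A$. Examples, for $t\ge0$, are $\{\|x\|>t\}$, portfolio losses $\{u^Tx>t\}$ and joint exceedances $\{\min_kx_k>t\}$. Let
$$A^\eta=\{y:\|y-x\|<\eta(1+\|x\|)\text{ for some }x\in A\}.$$

**Definition 2 (Faithful generation).** A random vector $Y$ is *$\eta$-faithful* to $X$ if, for every tail event $A$,
$$\Pr(Y\in A)\le(1+\eta)\Pr(X\in A^\eta),\qquad \Pr(X\in A)\le(1+\eta)\Pr(Y\in A^\eta).\tag{1}$$

There is no additive error in the probabilities. For example, if $\eta\le1/2$, then
$$\Pr(\|Y\|>t)\le(1+\eta)\Pr\{\|X\|>(1-\eta)t-\eta\}\tag{2}$$
for every $t\ge0$, and the same holds with $X$ and $Y$ exchanged. Our impossibility results rule out a far weaker form of agreement.

**Definition 3 (Comparable tails).** Nonincreasing functions $G,G':[0,\infty)\to[0,1]$ are *comparable* if, for some integer $C\ge1$,
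$$G'(Ct)/C\le G(t)\le CG'(t/C)\qquad(t\ge C).$$
Two random vectors have *comparable tails* if the survival functions of their norms are comparable.

This is an equivalence relation, and it is unaffected by bounded perturbations of the vectors. By (2), faithfulness with $\eta\le1/2$ implies it. Scale mixtures such as the multivariate $t$ offer only one unbounded tail, even in this weak sense.

**Proposition 1.** Let $z=RU$, where $R\ge0$ is independent of the bounded vector $U$. For every ReLU network $f$, either $f(z)$ is bounded or its tail is comparable with that of $R$.

## 3. A Universal Latent Distribution

Subscripts on constants show what they depend on. All proofs are in the supplementary material.

**Theorem 1 (Universal latent distribution).** There is a distribution $P$ on $\mathbb R^3$ with the following property. Let $p\ge1$, $\alpha,K>0$ and $0<\eta\le1/2$, and let $X$ be any random vector in $\mathbb R^p$ with $E\|X\|^\alpha\le K$. Then there is a ReLU network $f$ with one hidden layer, of width at most
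$$C_{p,\alpha,K}\,\eta^{-p}\log(1/\eta),$$
such that $f(z)$ is $\eta$-faithful to $X$ when $z\sim P$. Moreover, $X$ and $z$ can be coupled so that $\Pr\{\|f(z)-X\|>\eta(1+\|X\|)\}\le\eta$.

If two hidden layers of this width are allowed, $P$ can be chosen to have independent and identically distributed coordinates.

The distribution $P$ does not depend on $X$, $p$, $\alpha$ or $\eta$.

The construction places small boxes of latent mass near the cone over a parabola, indexed by the nodes of a forest. One ReLU unit, whose hyperplane is tangent to the cone, is active exactly on the boxes along one infinite branch. It therefore controls infinitely many scales at once. The difficulty is that every branch must be present in $P$, and the total mass must be one. So we include a node only if its description is short compared with the logarithm of its inverse mass. The moment condition lets us split any target into finitely many branches with such short descriptions.

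**Remark 1 (Precision).** Real-valued weights are unavoidable, since there are uncountably many pairwise incomparable Pareto laws. The precision needed at a given level of rarity is modest, however. In the one-layer construction, rational weights of $O\{\log(1/\varepsilon)\}$ bits, used with exact arithmetic, give (1) up to an additive error $\varepsilon$. The implied constant depends on $X$ and $\eta$.

### 3.1 Density setting

Call a positive density $\pi$ on $\mathbb R^p$ *regular* if for every $\delta>0$ there is $\varepsilon>0$ such that
$$\|y-x\|\le\varepsilon(1+\|x\|)\quad\text{implies}\quad|\log\pi(y)-\log\pi(x)|\le\delta.$$
A sufficient condition is $\|\nabla\log\pi(x)\|\le C/(1+\|x\|)$. For such targets we can remove both the restriction to tail events and the enlargement $A^\eta$.

**Theorem 2 (Relative error on all events).** For each $p$ there is a distribution $P_p$ on $\mathbb R^{2p+5}$ with the following property. Let $X$ have a regular density on $\mathbb R^p$ and a finite moment of some positive order, and let $\eta>0$. Then there is a ReLU network $f$ such that, for $z\sim P_p$ and every Borel set $A$,
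$$(1-\eta)\Pr(X\in A)\le\Pr\{f(z)\in A\}\le(1+\eta)\Pr(X\in A).$$

## 4. Limits of General Models

The moment condition might look like a consequence of using Lipschitz maps. In fact it marks the limit of all the models in Definition 1. Call a nonincreasing function $T:[0,\infty)\to(0,1]$ *polynomial* if $T(t)=O(t^{-\alpha})$ for some $\alpha>0$.

**Theorem 3 (The moment condition is necessary).** Suppose that $T$ is not polynomial, and fix any countable collection of models. There is a random variable $X\ge0$, with $\Pr(X>t)\le T(t)$ for all $t\ge0$, such that no model in the collection has a tail comparable with that of $X$, for any value of its parameters.

Theorems 1 and 3 give a dichotomy.

**Corollary 1 (Tail capacity).** For the class of all $X$ in $\mathbb R^p$ with $\Pr(\|X\|>t)\le T(t)$ for all $t\ge0$, the following are equivalent.

1. $T$ is polynomial.
2. For one latent distribution on $\mathbb R^3$, ReLU networks with one hidden layer generate every member $\eta$-faithfully, for every $\eta>0$.
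3. Some countable collection of models produces a tail comparable with that of every member.

The reason is that one real parameter can supply only about one bit for each halving of the tail probability. The same principle determines the size of the generator.

**Theorem 4 (The parameter count is optimal).** Let $\alpha>0$ and $0<\eta\le1/64$. Suppose that a model with $N$ parameters can be made $\eta$-faithful to each $X$ in $\mathbb R^p$ with $E\|X\|^\alpha\le1$. Then
$$N\ge c_{p,\alpha}\,\eta^{-p}\log(1/\eta),\qquad c_{p,\alpha}>0.$$

Thus depth, non-Lipschitz layers and extra latent variables save at most a constant factor over Theorem 1. This holds even if the latent distribution is tailored to $p$, $\alpha$ and $\eta$.

**Theorem 5 (Three latent variables are necessary).** For every distribution of $z$ on $\mathbb R$ or $\mathbb R^2$, there is a real random variable $X$ with $E|X|^{1/7}<\infty$ such that no real-valued ReLU network $f$, of any depth and width, gives $f(z)$ a tail comparable with that of $X$.

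## 5. Illustration

Tam and Dunson (2025) found in simulations that Gaussian generators miss the outliers of the bivariate Cauchy law. Its density is proportional to $(1+\|x\|^2)^{-3/2}$, which is regular, and it has moments of all orders below one. By Theorem 2, a finite ReLU network gets the probability of every event right to within one per cent. The same latent distribution handles every finite mixture of nondegenerate bivariate $t$ laws, with any degrees of freedom.

A tail index need not exist. The density on $\mathbb R$ proportional to
$$(e+x^2)^{-2-\sin\log\log(e+x^2)}$$
alternates indefinitely between decay like $|x|^{-2}$ and decay like $|x|^{-6}$. It too is regular and has a finite moment. Theorem 1 further covers discrete, singular, log-normal and light-tailed targets.

## 6. Discussion

These results concern what a generator can represent. They do not say that extreme tails can be learned from a finite sample, or that gradient descent will find the networks constructed here. Our latent distribution is highly irregular, and we do not propose it as a practical default.

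The results do locate the source of the light-tail barrier. It comes from the usual latent distributions, and it can be removed without changing the network class. It would be useful to find smoother latent distributions that are universal for smaller families, such as Pareto tails of unknown index, and to study how to train the resulting generators.

# Supplementary material

## A. Preliminaries on Counting

### A.1 Distinguishable output laws

We use two published results. The real field expanded by $\exp$ and the Gaussian distribution function is o-minimal (Wilkie, 1999). If $\mathcal S\subset\mathbb R^N\times\mathbb R^e$ is definable in an o-minimal expansion of the real field, then there is $C_{\mathcal S}$ such that, for all $n\ge1$ and $y_1,\dots,y_n\in\mathbb R^e$,
$$\#\big\{(1\{(w,y_i)\in\mathcal S\})_{i\le n}:w\in\mathbb R^N\big\}\le C_{\mathcal S}\,n^N\tag{3}$$
(Basu, 2010; Johnson and Laskowski, 2010). Every architecture is definable in the structure just mentioned.

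**Lemma 1.** Fix a model $F$ with $N$ parameters, $k$ closed balls in $\mathbb R^p$, and $0<\varepsilon\le1$. Let $w_1,\dots,w_\nu$ be parameter vectors, with $\nu\ge2$. Suppose that for each pair, some union of the balls has probabilities differing by at least $\varepsilon$ under the two output laws. Then
$$\nu\le C_F\,(4k\varepsilon^{-1}\log\nu)^N.$$

*Proof.* For each pair, with probability at least $\varepsilon$ over $z$, some ball contains exactly one of the two outputs. Draw $n=\lceil2\varepsilon^{-1}\log\nu\rceil\le4\varepsilon^{-1}\log\nu$ independent copies of $z$. The probability that some pair is never separated in this way is at most $\nu^2e^{-\varepsilon n}/2<1$. Hence, for some sample, the $\nu$ vectors give distinct membership patterns on the $nk$ combinations of a sample point and a ball. Apply (3) to $\mathcal S=\{(w,(z,x,r)):\|F(w,z)-x\|\le r\}$. ∎

### A.2 A diagonal argument

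Given integers $C\ge1$, $L\ge2$ and $s\ge1$, put $\Gamma=4C^2$ and $t_n=\Gamma^{n-1/2}$. A *choice* is an integer vector $(n_l)_{s<l\le2s}$ with $Ll<n_l\le L(l+1)$. There are $L^s$ choices. A function $G$ *fits* the choice if, whenever $s<l\le2s$ and $Ll<n\le L(l+1)$,
$$G(t_n)\ge\Gamma^{-l}/C\ \text{ if }n\le n_l,\qquad G(t_n)\le\Gamma^{-l}/(2C)\ \text{ if }n>n_l.\tag{4}$$

**Lemma 2.** Let $T:[0,\infty)\to(0,1]$ be nonincreasing, and consider countably many families of nonincreasing functions. Suppose that for each family and each $C$ there is $L\ge2$ such that, for infinitely many $s$, both of the following hold:

(i) $T(\Gamma^{L(2s+1)})\ge\Gamma^{-s}$;

(ii) some choice is fitted by no member of the family.

Then there is $X\ge0$, with $\Pr(X>t)\le T(t)$ for all $t\ge0$, whose survival function is comparable with no member of any family.

*Proof.* List all pairs consisting of a family and an integer $C\ge1$. For each pair in turn, select $L$, $s$ and an unfitted choice, with (i) holding. Take $s$ so large that
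$$\Gamma^{Ls}\ge\Gamma'^{\,L'(2s'+1)},\qquad\Gamma^{-s}\le\Gamma'^{\,-2s'-1},$$
where primes refer to the previous stage. Give $X$ an atom of mass $\Gamma^{-l}$ at $\Gamma^{n_l}$ for each $s<l\le2s$.

The atoms appear in increasing order of position. The mass placed at a given stage and all later ones is at most $\sum_{l=s+1}^{2s+1}\Gamma^{-l}\le\Gamma^{-s}$. This follows by backward induction over finitely many stages and passage to the limit. Likewise, the mass strictly beyond the atom indexed by $l$ is at most $2\Gamma^{-l-1}$. Put the remaining mass at zero.

Given $t\ge0$, consider the first stage with $t<\Gamma^{L(2s+1)}$. Then $\Pr(X>t)\le\Gamma^{-s}\le T(t)$ by (i).

Suppose that a member $G$ of some family satisfies $\Pr(X>Ct)/C\le G(t)\le C\Pr(X>t/C)$ for $t\ge C$. Consider the stage for this family and this $C$. We have $t_n\ge C$, $Ct_n<\Gamma^n$ and $t_n/C>\Gamma^{n-1}$. If $n\le n_l$, then $G(t_n)\ge\Gamma^{-l}/C$. If $n>n_l$, then $G(t_n)\le2C\Gamma^{-l-1}=\Gamma^{-l}/(2C)$. So $G$ fits the selected choice, a contradiction. ∎

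## B. Construction of the Latent Distribution

### B.1 Words

A *word* is a list of integers
$$v=(h;\ j_1,b_1;\ \dots;\ j_s,b_s),\qquad h\ge2,\quad s\ge1,\quad0<j_1<\dots<j_s.$$
We call $h$ its *label* and write $j(v)=j_s$ and $b(v)=b_s$. The word will produce an output of size about $2^{j(v)}$ with probability $2^{-b(v)}$. Its parent is obtained by deleting the last pair. The parent of a word with $s=1$ is the *root* $(h)$.

With $j_0=b_0=0$, define
$$q(v)=h^{-2}\prod_{l=1}^s\gamma_l,\qquad\gamma_l=\frac1{8(j_l-j_{l-1})^2(1+|b_l-b_{l-1}|)^2}.$$
Summed over the children of any parent, the last factor $\gamma_s$ totals $\zeta(2)\{2\zeta(2)-1\}/8<1/2$. Hence $\sum_vq(v)<1$.

Call $v$ *admissible* if $q(v)\ge2^{-b(v)/6}$. Since $q(v)\le1/32$, this forces $b(v)\ge30$. Counting and summing over admissible words, we obtain
$$\#\{v:b(v)\le b\}\le2^{b/6},\qquad\sum_{b(v)>b}2^{-b(v)/3}\le2^{-b/6}.\tag{5}$$

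**Lemma 3.** For all $\beta,\lambda>0$ there is an integer $M$ with the following property. A word is admissible if, for every $1\le l\le s$,
$$j_l-j_{l-1}\ge M,\qquad b_l\ge\max(\beta j_l,\,24\log_2h),\qquad b_l\ge b_{l-1}-\lambda(j_l-j_{l-1}).$$

*Proof.* Put $d_l=j_l-j_{l-1}+|b_l-b_{l-1}|$. The downward steps of $(b_l)$ total at most $\lambda j_s$, so
$$\sum_ld_l\le b_s+(1+2\lambda)j_s\le\{1+(1+2\lambda)/\beta\}\,b_s.$$
Also $s\le j_s/M\le b_s/(\beta M)$, and $\log_2(1/\gamma_l)\le3+4\log_2d_l\le11\sqrt{d_l}$. By Cauchy–Schwarz,
$$\sum_l\log_2(1/\gamma_l)\le11\,b_s\left\{\frac{1+(1+2\lambda)/\beta}{\beta M}\right\}^{1/2}\le\frac{b_s}{12}$$
for $M$ large enough. Adding $2\log_2h\le b_s/12$ gives $\log_2\{1/q(v)\}\le b_s/6$. ∎

### B.2 Intervals and boxes

Each root and word receives an open interval called its *core*. The roots receive disjoint cores of length $h^{-2}$ in $[2,3]$. Suppose that a parent has core $I$. In the middle half of $I$, give its children disjoint open *slots* $O_v$ of length $\gamma_s|I|$. Let $\theta_v$ be the midpoint of $O_v$, and put $\rho_v=|O_v|/4$. The core of $v$ is $(\theta_v-\rho_v/h,\ \theta_v+\rho_v/h)$. By induction,
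$$\rho_v=q(v)(2h)^{1-s}/4.\tag{6}$$

Define
$$R_v=2^{j(v)}/\rho_v^2,\qquad\xi_v=R_v\,(1,\ \theta_v,\ \theta_v^2-\rho_v^2),\qquad a(\theta)=(-\theta^2,\ 2\theta,\ -1).$$
Then
$$a(\theta)^T\xi_v=2^{j(v)}\{1-(\theta-\theta_v)^2/\rho_v^2\}.\tag{7}$$

For admissible $v$ and $k=1,2,3$, choose nondegenerate closed intervals $D_{v,k}\subset[\xi_{v,k},\,\xi_{v,k}+1/16]$, with the $D_{v,1}$ pairwise disjoint. This can be done one word at a time, keeping the total length of the $D_{v,1}$ below $1/16$. Since $R_v\ge q(v)^{-2}$, only finitely many of these intervals meet any bounded set, and none meets $D_0=[1,17/16]$. Put
$$Z_v=D_{v,1}\times D_{v,2}\times D_{v,3},\qquad Z_0=D_0^3.$$

For $\theta\in[2,3]$, the entries of $a(\theta)$ have absolute sum at most $16$. So (7) gives, for $z\in Z_v$,
$$\begin{aligned}|a(\theta)^Tz-2^{j(v)}|&\le2^{j(v)+2}/h^2+1&&\text{if }|\theta-\theta_v|\le2\rho_v/h,\\ a(\theta)^Tz&<0&&\text{if }|\theta-\theta_v|\ge3\rho_v/2.\end{aligned}\tag{8}$$
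On $Z_0$ we have $a(\theta)^Tz\le-(\theta-1)^2+1\le0$.

### B.3 The two latent distributions

To *spread* mass on an interval is to distribute it according to the Cantor distribution rescaled to that interval. On a box we use the product of three such laws. We need only that the Cantor distribution is atomless and has nowhere dense support.

**The distribution $P$.** Spread mass $2^{-b(v)}$ on $Z_v$ for each admissible $v$, and spread the remaining mass on $Z_0$. This is possible by (5).

**The product version.** Repeat §B.2 with one change. List all words, parents before children. Shrink each slot when it is reached, so that $R_v$ is at least $1000$ times its value for the preceding word, starting from the value $1$. Now (6) holds as an upper bound, and (7) and (8) are unchanged. The intervals of $v$ lie in $[R_v,10R_v]$, and all the $D_{v,k}$ are disjoint.

Let $\mu$ spread mass $2^{-b(v)/3}$ on each $D_{v,k}$ and the remaining mass on $D_0$. This is again possible by (5). The product $\mu^{\otimes3}$ gives $Z_v$ mass $2^{-b(v)}$.

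The product also charges points outside the boxes. To suppress them, define
$$\chi(z)=\sum_{k=1}^2\{\sigma(1.5z_k-z_{k+1})+\sigma(z_{k+1}-3.3z_k)\}.$$
Call an ordered pair $(x,x')$ in the support of $\mu$ *good* if $x\in D_{v,k}$ and $x'\in D_{v,k+1}$ for some $v$ and $k$. A good pair has $x'/x\in[1.9,3.1]$, and it contributes zero to $\chi$. Any other pair has $x'/x\le17/16$ or $x'/x\ge3.6$, and it contributes at least $\max(x,x')/12$.

Both $(z_1,z_2)$ and $(z_2,z_3)$ are good exactly when $z$ lies in the box of an admissible word. Thus $\chi=0$ on those boxes. Elsewhere on the support, the largest coordinate either belongs to a pair that is not good or is at most $3.1z_2$. There $\chi(z)\ge\max_kz_k/40$, and so
$$a(\theta)^Tz-240\chi(z)\le6z_2-6\max_kz_k\le0.\tag{9}$$

### B.4 Two building blocks

A *branch* is a label together with a nonempty finite or infinite list of pairs, all of whose nonempty finite initial segments are admissible words.

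**Lemma 4 (One unit selects one branch).** For each branch with label $h$ there is $\theta\in[2,3]$ such that, under $P$, the function $g(z)=\sigma\{a(\theta)^Tz\}$ satisfies
$$|g(z)-2^{j(v)}|\le2^{j(v)+2}/h^2+1$$
on $Z_v$ for every word $v$ of the branch, and vanishes almost surely elsewhere. Under $\mu^{\otimes3}$, the same holds for $g(z)=\sigma\{a(\theta)^Tz-240\chi(z)\}$.

*Proof.* The closure of a word's core lies in its slot, which lies in its parent's core. For an infinite branch, take $\theta$ in the intersection of its cores. For a finite branch, take $\theta$ in the last core but outside the slots of that word's children. In both cases $\theta$ lies outside the slot of every word off the branch, so $|\theta-\theta_v|\ge2\rho_v$ for those words. Apply (8), the bound on $Z_0$, and (9). ∎

**Lemma 5 (Finitely many atoms).** Use either latent distribution. Let $0<\delta<1/2$ and $b_*=\lceil6\log_2(3/\delta)\rceil$. Let $y_1,\dots,y_k\in\mathbb R^p$, and let $\pi_1,\dots,\pi_k>0$ have sum at most one. There are disjoint events $\Omega_1,\dots,\Omega_k$ and a sum $\psi:\mathbb R\to\mathbb R^p$ of $O(k+1/\delta)$ ReLU units such that:

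- $(1-2\delta)\pi_l\le\Pr(\Omega_l)\le\pi_l$;
- almost surely, $\psi(z_1)=y_l$ on $\Omega_l$, and $\psi(z_1)=0$ off these events;
- no $\Omega_l$ meets a box $Z_v$ with $b(v)>b_*$.

*Proof.* The law of $z_1$ is carried by a locally finite family of disjoint closed intervals. Let $D$ be the union of $D_0$ and those intervals in the family that belong to words with $b(v)\le b_*$. By (5), $D$ consists of $O(1/\delta)$ intervals and $\Pr(z_1\in D)\ge1-\delta$.

The law of $z_1$ is atomless, and the complement of its support is open and dense. Moving from left to right, we can therefore cut consecutive pieces of $D$ with masses in $((1-2\delta)\pi_l,\,(1-\delta)\pi_l)$, using cut points outside the support. Let $\Omega_l$ be the event that $z_1$ lies in the $l$th piece.

Give $\psi$ the required values on the support. Interpolate linearly over short intervals of probability zero at the cut points and just outside the ends of the intervals of $D$. The result is continuous, compactly supported and piecewise linear, with $O(k+1/\delta)$ breakpoints. Such a function is a sum of one ReLU unit per breakpoint. ∎

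## C. Proofs

### C.1 Proof of Proposition 1

Delete all biases from $f$ to obtain $f_0$. Since $\sigma$ is Lipschitz, induction over the layers gives $\sup_z\|f(z)-f_0(z)\|<\infty$. Also $f_0(RU)=Rf_0(U)$. If $f_0(U)=0$ almost surely, then $f(z)$ is bounded. Otherwise, for some $C$, the norm $\|f_0(U)\|$ is at most $C$ almost surely and at least $1/C$ with probability at least $1/C$. Independence gives comparability. ∎

### C.2 Proof of Theorem 1

Put $\delta=\eta/4$, $m=\lceil10\sqrt p/\eta\rceil$ and $B=\lceil\log_2(4/\delta)\rceil$.

*Step 1: cells.* Divide $[-2,2)^p\setminus[-1,1)^p$ into $n=(4^p-2^p)m^p$ cubes $Q_i=u_i+[0,1/m)^p$. Divide $[-1,1)^p$ into cubes of the same size. These central cubes and the sets $2^jQ_i$, $j\ge0$, partition $\mathbb R^p$ into *cells*. Every point of $2^jQ_i$ has norm at least $2^j$.

*Step 2: rounding the masses.* The masses $\pi_{ij}=\Pr(X\in2^jQ_i)$ may vary wildly with $j$, so we round them relative to the smoothed sequence
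$$\tau_{ij}=\sum_{l\ge j}2^{j-l}\pi_{il}.$$
By this definition and Markov's inequality, for $j'\ge j$,
$$\pi_{ij}\le\tau_{ij}\le K2^{-\alpha j},\qquad\tau_{ij'}\le2^{j'-j}\tau_{ij},\qquad\sum_{l\ge j}\tau_{il}\le2\sum_{l\ge j}\pi_{il}.$$
When $\tau_{ij}>0$, let $\kappa_{ij}=\lfloor\log_2(1/\tau_{ij})\rfloor$. Where defined, these integers satisfy
$$\kappa_{ij}\ge\alpha j-1-\log_2K,\qquad\kappa_{ij'}\ge\kappa_{ij}-(j'-j).\tag{10}$$
Round $\pi_{ij}\le2^{-\kappa_{ij}}$ down to a multiple of $2^{-\kappa_{ij}-B}$, obtaining
$$\pi'_{ij}=\sum_{r=0}^Be_{ijr}2^{-\kappa_{ij}-r},\qquad e_{ijr}\in\{0,1\}.$$
If $\tau_{ij}=0$, set $\pi'_{ij}$ and all its digits to zero. The rounding error is at most $2^{1-B}\tau_{ij}$. Hence, for every $i$ and $j$,
$$\sum_{l\ge j}\pi'_{il}\ge(1-\delta)\sum_{l\ge j}\pi_{il}.\tag{11}$$

*Step 3: the outer cells.* Take $M$ from Lemma 3 with $\beta=\alpha/2$ and $\lambda=1$, and take $b_*$ from Lemma 5. Put $H=n(B+1)M\ge m$. Let $J$ be the least integer such that
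$$J\ge M,\qquad2^J\ge m,\qquad\alpha J/2>\max\{1+\log_2K,\ 24\log_2(2H),\ b_*\}.$$
Then $H\le C_{p,\alpha}\eta^{-p}\log(1/\eta)$ and $J\le C_{p,\alpha,K}\log(1/\eta)$.

Give each triple $(i,r,k)$, with $1\le i\le n$, $0\le r\le B$ and $0\le k<M$, its own label in $\{H+1,\dots,2H\}$. For this triple, list in increasing order of $j$ the pairs
$$(j,\ \kappa_{ij}+r)\quad\text{with}\quad j\ge J,\quad j\equiv k\pmod M,\quad e_{ijr}=1.$$
By (10) and Lemma 3, every nonempty list is a branch. All its words have $b(v)>b_*$. Let $g_{irk}$ be its unit from Lemma 4, and put $g_{irk}=0$ for an empty list. Since $h>m\ge10$ and $2^J\ge m$, we have
$$|g_{irk}(z)-2^{j(v)}|\le2^{j(v)+1}/m\tag{12}$$
on the boxes $Z_v$ of the branch. The labels are distinct, so at most one unit is active at a time.

For $Q=2^jQ_i$ with $j\ge J$, let $\Omega_Q$ be the union of the boxes with $j(v)=j$ on the branches with first index $i$. There is one such box for each nonzero digit $e_{ijr}$, so $\Pr(\Omega_Q)=\pi'_{ij}$.

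*Step 4: the remaining cells.* There are $(2m)^p+nJ$ other cells. Apply Lemma 5 to those of positive probability, using their masses and one point of each. This gives a function $\psi$ and events $\Omega_Q$ disjoint from those of Step 3. For the null cells put $\Omega_Q=\emptyset$. Define
$$Y=f(z)=\psi(z_1)+\sum_{i,r,k}u_i\,g_{irk}(z).$$

Under $P$, this is a network with one hidden layer of the stated width. Under $\mu^{\otimes3}$, the first hidden layer computes $\sigma(z_k)=z_k$ and the units of $\chi$ and $\psi$. The second computes the $g_{irk}$ and copies the nonnegative outputs of the units of $\psi$.

*Step 5: faithfulness.* The events $\Omega_Q$ are disjoint, $\Pr(\Omega_Q)\le\Pr(X\in Q)$, and $Y=0$ almost surely off their union. On $\Omega_Q$, up to a null set that we discard,
$$\|Y-x\|\le\tfrac\eta2(1+\|x\|)\qquad\text{for every }x\in Q.\tag{13}$$
For an outer cell, (12) and $\|u_i\|\le2\sqrt p$ bound the left side by $5\sqrt p\,2^j/m\le\eta\|x\|/2$. For any other cell, $Y\in Q$ and the diameter of $Q$ gives the bound. From (13) we get $1+\|x\|\le\frac43(1+\|Y\|)$, so also $\|Y-x\|<\eta(1+\|Y\|)$.

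Let $A$ be a tail event. If $Y\in A$ somewhere on $\Omega_Q$, then $Q\subset A^\eta$. Since $0\notin A$, summing over these cells gives $\Pr(Y\in A)\le\Pr(X\in A^\eta)$.

Conversely, if $Q$ meets $A$, then $Y\in A^\eta$ on $\Omega_Q$. If $2^jQ_i$ meets $A$, so does $2^lQ_i$ for every $l\ge j$. Therefore (11) and Lemma 5 give
$$\Pr(Y\in A^\eta)\ge\sum_{Q\cap A\ne\emptyset}\Pr(\Omega_Q)\ge(1-2\delta)\Pr(X\in A)\ge\frac{\Pr(X\in A)}{1+\eta}.$$

Finally, $\sum_Q\Pr(\Omega_Q)\ge1-2\delta$. Since $\Pr(\Omega_Q)\le\Pr(X\in Q)$, we can couple $X$ and $z$ so that $X\in Q$ on each $\Omega_Q$. The coupling statement then follows from (13). ∎

### C.3 Proof of Remark 1

The $u_i$ are rational, and the breakpoints and values of $\psi$ can be chosen rational, independently of $\varepsilon$. Let $b\ge4$. Replace each $\theta$ by a dyadic rational $\theta'$ with $|\theta'-\theta|\le H^{-b}$, which takes $O(b\log H)$ bits.

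Since $\theta$ lies in the middle half of its root's core, $\theta'$ stays in that core. So words with other labels stay inactive. An admissible word with the same label has $s\le b(v)/18$, because $q(v)\le8^{-s}$. By (6),
$$\rho_v/h\ge2^{-1-b(v)/6}(4H)^{-b(v)/18}\ge H^{-b(v)}.$$
If $b(v)\le b$, the same case of (8) therefore applies to $\theta'$ as to $\theta$.

By (5), the boxes with $b(v)>b$ have total mass at most $2^{-5b/6}$. Consider the variable that equals the old output on these boxes and the new output elsewhere. It is $\eta$-faithful, by Step 5. So the new output satisfies (1) up to an additive $2^{1-5b/6}$. Take $b$ of order $\log(1/\varepsilon)$. ∎

### C.4 Proof of Theorem 2

Let $z\sim P$. Put $y=2^{j(v)}$ on $Z_v$ and $y=1$ on $Z_0$. Let $U$ and $V$ be uniform on $[0,1]^p$ and $[0,1]$, with $z,U,V$ independent. Define $P_p$ as the law of $(z,y,yU,U,V)$.

Let $\pi$ be the density of $X$, let $E\|X\|^\alpha\le K$, and fix a small $\delta>0$. By regularity, choose $m\ge10$ so that $\pi$ varies by a factor of at most $e^\delta$ on every cell and on every cube of side $1/m$.

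*The outer cells.* The segment from $x$ to $2x$ can be covered in a bounded number of the steps allowed by regularity. Hence $\pi(2x)\le C\pi(x)$, and $\pi_{i,j+1}\le2^\lambda\pi_{ij}$ for some positive integer $\lambda$.

Repeat Steps 2 and 3 of §C.2 with $\pi_{ij}$ in place of $\tau_{ij}$, and with this $\lambda$ in Lemma 3. Enlarge $J$ so that $Q_*=[-2^J,2^J)^p$ has probability $\pi_*\ge1/2$. We now have
$$(1-\delta)\pi_{ij}\le\pi'_{ij}\le\pi_{ij}$$
for each outer cell separately. By (12), an active unit has value at least $y/2\ge1$.

*The central cube.* Divide $Q_*$ into cubes $Q$ of side $1/m$. Choose $0<\delta'\le\delta$ with $\delta'm^p\le\delta\inf_{Q_*}\pi$. Let $\phi$ be continuous and piecewise linear on $[0,1]$, with values in the convex hull of the lower corners of these cubes. Require it to equal the lower corner of each $Q$ on its own interval, of length $(1-\delta')\Pr(X\in Q)/\pi_*$.

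Then $\phi(V)+U/m$ lies in $Q_*$ almost surely. On each $Q$, its density equals $(1-\delta')m^p\Pr(X\in Q)/\pi_*$ plus a term between $0$ and $\delta'm^p$. This is $\{1+O(\delta)\}\pi(x)/\pi_*$, uniformly in $x\in Q_*$.

*The network.* For $t\ge0$, define coordinatewise
$$\operatorname{clip}(x,t)=\sigma(x+t)-\sigma(x-t)-t.$$
This equals $x$ when $\|x\|_\infty\le t$, and it equals $0$ when $t=0$. Put
$$f=\sum_{i,r,k}\operatorname{clip}\big(yu_i+yU/m,\ 4g_{irk}(z)\big)+\operatorname{clip}\Big(\phi(V)+U/m,\ 2^J\sigma\Big\{1-\sum_{i,r,k}g_{irk}(z)\Big\}\Big).$$
This is a ReLU network of the latent vector, because $yU$ is one of its inputs.

On the event $\Omega_{2^jQ_i}$, which has probability $\pi'_{ij}$, the output is uniform on $2^jQ_i$. When no unit is active, the output is $\phi(V)+U/m$. That event is independent of $(U,V)$, and its probability lies in $[\pi_*,(1+\delta)\pi_*]$.

Thus the output has density $\{1+O(\delta)\}\pi$ almost everywhere, with an absolute implied constant. Choose $\delta$ small enough and integrate over $A$. ∎

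### C.5 Proof of Theorem 3

For each model, form the family of functions $t\mapsto\Pr\{\|F(w,z)\|>t\}$, $w\in\mathbb R^N$. We verify the hypotheses of Lemma 2. Given $C$, take $L=2\Gamma^{2N}$.

Condition (i) holds for infinitely many $s$. Otherwise monotonicity would give $T(t)=O(t^{-1/(2L)})$.

Suppose that all $L^s$ choices are fitted, and take one parameter vector for each. By (4), the survival functions for two different choices differ by at least $\Gamma^{-2s-1}$ at one of the $Ls$ points $t_n$. Apply Lemma 1 to the balls of radii $t_n$ about the origin:
$$2^s\Gamma^{2Ns}=L^s\le C_F\big(4Ls^2\,\Gamma^{2s+1}\log L\big)^N.$$
This is false for all large $s$. Hence (ii) holds for all large $s$, and Lemma 2 gives the result. ∎

In Corollary 1, statement 1 implies statement 2 by Theorem 1, since a polynomial tail bound gives a finite moment. Statement 2 implies statement 3 by (2). Statement 3 implies statement 1 by Theorem 3, with the counterexample placed on a coordinate axis.

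### C.6 Proof of Theorem 4

Choose $n\ge c_p\eta^{-p}$ points $u_i$ with $1\le\|u_i\|\le3/2$ and mutual distances at least $6\eta$. Put $\Lambda=2\cdot3^\alpha$, and let $k$ be large. For $j\le k$, choose $g_{ij}$ freely from
$$\{1/2+4\eta l:l=0,1,\dots\}\cap[1/2,1],$$
a set with $\ell\ge1/(8\eta)$ elements. For $j>k$, put $g_{ij}=1$. Define $X$ by
$$\Pr(X\in\{2^lu_i:l\ge j\})=S_{ij}=g_{ij}\Lambda^{-j}/n\qquad(j\ge1),$$
with the remaining mass at zero. Since $\Lambda>2$, the $S_{ij}$ decrease in $j$, so this is a probability law. Also $E\|X\|^\alpha\le\sum_{j\ge1}3^{\alpha j}\Lambda^{-j}=1$. We have defined $\ell^{nk}$ targets.

Let $A_{ij}$ be the union, over $l\ge j$, of the closed balls with centres $2^lu_i$ and radii $2^{l+1}\eta$. Both $A_{ij}$ and $\{2^lu_i:l\ge j\}$ are tail events, and the first contains the $\eta$-enlargement of the second. Every point of $A_{ij}^\eta$ lies within $5\eta2^l$ of $2^lu_i$ for some $l\ge j$. So $A_{ij}^\eta$ contains no other point of the support of $X$. Consequently, any $Y$ that is $\eta$-faithful to $X$ satisfies
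$$|\Pr(Y\in A_{ij})-S_{ij}|\le\eta\Lambda^{-j}/n.$$

For two different targets, the faithful outputs therefore give probabilities differing by at least $2\eta\Lambda^{-k}/n$ to some $A_{ij}$ with $j\le k$. Removing the balls with $l>2k$ lowers either probability by at most $2\Lambda^{-2k-1}/n$. For large $k$, Lemma 1 thus applies with $2nk$ balls and $\varepsilon=\eta\Lambda^{-k}/n$. It gives
$$\ell^{nk}\le C_F\big(8n^3k^2\eta^{-1}\Lambda^k\log\ell\big)^N.$$
Take logarithms, divide by $k$, and let $k\to\infty$. Since $\ell\ge\eta^{-1/2}$,
$$N\ge\frac{n\log\ell}{\log\Lambda}\ge\frac{c_p\,\eta^{-p}\log(1/\eta)}{2\log\Lambda}.\qquad∎$$

### C.7 Proof of Theorem 5

It suffices to treat $\mathbb R^2$. As in §C.1, we may delete the biases. Then $|f|$ is linear on each of finitely many closed sectors that cover the plane, each with angle strictly between zero and a straight angle.

Discard the sectors on which $f$ vanishes identically. On each of the others, $|f|$ is positive in the interior. Cut each such sector along an interior ray of rational angle $\varphi$. A resulting closed sector has boundary angles $\varphi$ and $\varphi'$. On it, $|f(z)|$ is within constant factors of
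$$\|z\|\qquad\text{or}\qquad\|z\|\,|\arg z-\varphi'|,$$
according as $|f|$ is positive or zero on the ray of angle $\varphi'$. Let $g$ be this comparison function, extended by zero outside the sector.

Fix $\varphi$, the side of it on which the sector lies, and which of the two formulas applies. Then $g$ increases pointwise as $\varphi'$ moves away from $\varphi$. So all possible functions $g$ lie in countably many pointwise ordered chains. If $g_1,\dots,g_k$ are the functions obtained from $f$, then the survival function of $|f(z)|$ is comparable with
$$G(t)=\max_{i\le k}\Pr\{g_i(z)>t\},$$
where an empty maximum is zero. For each finite list of chains, form the family of all such $G$. There are countably many families.

Apply Lemma 2 with $T(t)=\min(1,t^{-1/6})$ and $L=2$. Condition (i) holds for every $s\ge1$.

For (ii), a choice fitted by $G$ is determined by the set of indices $n$ in (4) at which $G(t_n)\ge\Gamma^{-l}/C$. This set is the union of the corresponding sets for $g_1,\dots,g_k$. Along one chain, these are nested subsets of a set of $2s$ indices, so there are at most $2s+1$ of them. A family therefore fits at most $(2s+1)^k$ choices, which is less than $2^s$ for all large $s$.

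Lemma 2 now gives a target whose tail is comparable with that of no network output. It satisfies $\Pr(X>t)\le t^{-1/6}$, so $E|X|^{1/7}<\infty$. ∎
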